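\documentclass[12pt,notitlepage]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Integral Test for the Length of a Recent Panel in Joint Limit Theory under Mixingale Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hahn, Kuersteiner and Mazzocco (2019) prove a joint central limit theorem for a stationary mixingale observed over $\tau$ periods and a panel covering the first $T$ of them, with $T$ fixed. We determine how far $T$ can grow when the panel covers consecutive periods at the end or in the interior of the time series and the theorem is required for every panel model. We impose their time series condition with a constant long run variance, and assume that the aggregate state has finite mutual information with its own past. The theorem holds for all such processes if and only if $T$ stays bounded. For nondecreasing $T_\tau$, some process makes it fail along every subsequence if and only if $\sum_\tau1/(\tau T_\tau)<\infty$. In particular, for each $\gamma>1$ we construct a stationary, ergodic, conditionally homoskedastic martingale difference sequence whose last $(\log\tau)(\log\log\tau)^{\gamma}$ values determine its normalized sum over $\tau$ periods up to $o_p(1)$.

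\medskip
Keywords: data combination, stable convergence, mixingale, short panel, mutual information
\end{abstract}

\newpage

\section{Introduction}

A short panel says little about the law of the aggregate shocks to which its members respond. Hahn, Kuersteiner and Mazzocco (2019; henceforth HKM) therefore study estimators that supplement the panel with a long time series. The variance of the panel score is a function of the shocks realized while the panel was collected, and so is the weight attached to the time series estimation error. Standard errors are justified by showing that the time series average is asymptotically Gaussian conditionally on these shocks. HKM prove this for stationary mixingales.

Their theorem uses two features of the sampling scheme. The number $T$ of panel periods is fixed, and the panel is collected at the start of the time series sample. The second feature is adopted for convenience: in applications the time series is often historical and the panel is recent. Hahn, Kuersteiner and Mazzocco (2016) call this case backwards asymptotics and treat it under different conditions, again with $T$ fixed. One might expect that the position of the panel is irrelevant, and that $T$ only has to be small relative to the length $\tau$ of the time series. This is so under strong mixing.

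This paper shows that under mixingale assumptions the position of the panel is decisive. We ask for a limit theorem that holds for every panel model, where the model may change with $\tau$, as it must when $T$ grows. A panel at the start of the sample can then have any length $T=o(\tau)$. For a panel at the end or in the interior, no unbounded $T$ can be allowed. The counterexample is a stationary martingale difference sequence with constant conditional variance, whose marginal law can be Gaussian or finitely supported. Each block of fixed length is exactly independent of the sufficiently remote past. Thus the theorem cannot be restored by imposing faster mixingale rates, even on all functions of finitely many consecutive shocks.

We also characterize the sets of sample sizes along which failure is possible. The characterization covers processes that satisfy the time series condition of HKM with a constant long run variance and whose state has finite mutual information with its past. Within each range $2^j\leq\tau<2^{j+1}$ that meets the set, take the shortest panel used by the set. Failure throughout the set is possible if and only if the reciprocals of these lengths are summable. For example, with $T$ of order $(\log\tau)(\log\log\tau)^\gamma$, the approximation error can stay bounded away from zero at all large sample sizes if $\gamma>1$, and it cannot if $\gamma\leq1$.

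The closest probabilistic results descend from Eagleson (1976), who showed that limit theorems for ergodic sums survive conditioning on a fixed event. Zweim\"uller (2007) bases such results on the approximate shift invariance of normalized sums, a property we also use. Gou\"ezel (2018) conditions at both ends of the sample, or at a fixed number of dates, in mixing systems. Hafouta (2020) gives quantitative and non-stationary versions under decay of correlations. In these results the conditioning functions are fixed. To our knowledge, the admissible growth of a conditioning window under martingale or mixingale assumptions has not been determined before.

Our proofs borrow from information theory. In the Santa Fe processes of D\k{e}bowski (2011, 2012), each observation reports the address and the value of one of many constant or slowly changing facts. Our example uses this device. Its facts are the partial sums of the process itself, and they are concealed by products of signs, as in tuplewise independent counterexamples such as that of Bradley and Pruss (2009). D\k{e}bowski (2011) also shows that a process from which many independent facts can be inferred has large mutual information between blocks. Our converse follows this principle. It has to work with facts for which only a central limit theorem without a rate is available, and it adds up their cost over all window lengths to obtain the exact summability condition.

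\section{Model and Motivating Example\label{Model}}

Let $\nu_s$ be a real valued aggregate shock and $x_s$ the aggregate state to which individuals respond, $s\in\mathbb{Z}$. The state takes values in a standard Borel space. In HKM $x_s=\nu_s$, but $x_s$ could also be a discrete regime. The pair is strictly stationary and adapted to a stationary filtration. That is, for an invertible measure preserving map $\Theta$, we have $(\nu_s,x_s)=(\nu_0,x_0)\circ\Theta^s$, the sigma fields $\M_s=\Theta^{-s}\M_0$ increase, and $(\nu_0,x_0)$ is $\M_0$-measurable. We assume $E[\nu_0]=0$ and $E[\nu_0^2]<\infty$.

A \emph{design} assigns to each $\tau$ a cross-section size $n=n_\tau$, with $n_\tau\rightarrow\infty$, and integers $1\leq T_\tau\leq r_\tau\leq\tau$. The panel covers the dates $-T_\tau+1,\ldots,0$ and the time series covers $-r_\tau+1,\ldots,\tau-r_\tau$. The ratio $\upsilon_\tau=r_\tau/\tau$ locates the panel within the time series. HKM take $r_\tau=T_\tau=T$, while a purely historical time series has $r_\tau=\tau$.

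Let $\A_\tau=\sigma(x_{-T_\tau+1},\ldots,x_0)$. A \emph{panel model} is a sequence of real valued individual scores
\[
y_{i,\tau}=\Upsilon_\tau\left(x_{-T_\tau+1},\ldots,x_0,u_i\right),
\]
where the $u_i$ are iid and independent of the aggregate process, $E[y_{i,\tau}|\A_\tau]=0$, and $E[|y_{i,\tau}|^{2+\delta}|\A_\tau]\leq K$ for constants $\delta>0$ and $K$ that do not depend on $\tau$. Apart from the dependence on $\tau$, these are the assumptions of HKM (Theorem 1 and Section 3.4). Write
\[
Y_\tau=\frac{1}{\sqrt n}\sum_{i=1}^ny_{i,\tau},\qquad
Z_\tau=\frac{1}{\sqrt\tau}\sum_{s=-r_\tau+1}^{\tau-r_\tau}\nu_s,\qquad
\sigma_\tau^2=E[y_{i,\tau}^2|\A_\tau].
\]

To see what is at stake, take the policy experiment of HKM (Section 2) and move it to the end of the sample, so that $r_\tau=\tau$ and $x_s=\nu_s$. Outcomes at date $0$ are
\begin{equation}
\tilde y_i=\pi d_i+\lambda_\tau u_i,\qquad\pi=\beta/(1+\nu_0^2).\label{Example}
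\end{equation}
The treatment $d_i\in\{0,1\}$ is assigned by independent fair coins, and $u_i$ has mean zero and unit variance. The scale $\lambda_\tau>0$ of idiosyncratic risk may depend on the last $T_\tau$ shocks. The time series consists of $z_s=\phi+\nu_s$. Let $\hat\pi$ be the difference between treated and control means, $\hat\phi$ the average of the $z_s$, and $\hat\beta=\hat\pi(1+(z_0-\hat\phi)^2)$. Since $z_0-\hat\phi=\nu_0-Z_\tau/\sqrt\tau$, we have
\begin{equation}
\sqrt n(\hat\beta-\beta)=(1+\nu_0^2)\sqrt n(\hat\pi-\pi)-2\pi\nu_0\sqrt\kappa\,Z_\tau+o_p(1)\label{Expansion}
\end{equation}
whenever $n/\tau\rightarrow\kappa\in(0,\infty)$, $Z_\tau=O_p(1)$ and $\lambda_\tau$ is uniformly bounded. The standard error of HKM treats $Z_\tau$ as a Gaussian variable independent of the shocks that enter the cross-sectional model. Here this is justified if the last $T_\tau$ shocks are uninformative about $Z_\tau$.

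\section{Limit Theory}

We maintain Condition 1 of HKM, specialized to a constant long run variance.

\begin{condition}\label{DM}
Let $\bar Z_m=m^{-1/2}\sum_{s=1}^m\nu_s$. The sequence $\bar Z_m^2$ is uniformly integrable, $\Vert E[\bar Z_m|\M_0]\Vert_1\rightarrow0$, and $\Vert E[\bar Z_m^2|\M_0]-\eta\Vert_1\rightarrow0$ for a constant $\eta>0$.
\end{condition}

HKM (Section 3.2) show that ergodic processes with positive long run variance satisfy this condition under suitable bounds on the tails of $\nu_0$ and the mixingale coefficients $\Vert E[\nu_k|\M_0]\Vert_1$. Throughout, $Z\sim N(0,\eta)$ and $\xi\sim N(0,1)$ are independent of each other and of all other variables. By Dedecker and Merlev\`ede (2002, Theorem 1), Condition \ref{DM} implies
\begin{equation}
\left\Vert E[f(\bar Z_m)|\M_0]-Ef(Z)\right\Vert_1\rightarrow0\quad\text{for all bounded continuous }f.\label{CCLT}
\end{equation}
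We fix a constant $C\geq\sqrt\eta$ such that $\Vert\bar Z_m\Vert_2\leq C$ for all $m$.

Let $S$ be an infinite set of sample sizes. We say that the \emph{joint limit theorem holds along $S$} if
\begin{equation}
E\left[\zeta_\tau\left(\varphi(Y_\tau,Z_\tau)-\varphi(\sigma_\tau\xi,Z)\right)\right]\rightarrow0\quad\text{as }\tau\rightarrow\infty\text{ in }S\label{Joint}
\end{equation}
for every panel model, every bounded Lipschitz function $\varphi$, and every uniformly bounded sequence of $\A_\tau$-measurable variables $\zeta_\tau$. When $T_\tau$, $\Upsilon_\tau$ and $\zeta_\tau$ do not vary with $\tau$, (\ref{Joint}) is stable convergence as in HKM (Theorem 2).

\subsection{The Position of the Panel}

Let $\BL$ be the set of functions $f:\mathbb{R}\rightarrow[-1,1]$ with Lipschitz constant at most one. The information about $Z_\tau$ contained in the panel period is measured by
\[
\Delta_\tau=\sup_{f\in\BL}\left\Vert E[f(Z_\tau)|\A_\tau]-Ef(Z)\right\Vert_1.
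\]

\begin{lemma}\label{Equivalence}
Under Condition \ref{DM}, the joint limit theorem holds along $S$ if and only if $\Delta_\tau\rightarrow0$ along $S$.
\end{lemma}

\begin{proof}See Appendix.\end{proof}

Shocks that arrive after the panel are controlled by (\ref{CCLT}). For the earlier ones, define
\[
B_r=\frac{1}{\sqrt r}\sum_{s=-r+1}^0\nu_s,\qquad
D(r,T)=\sup_{f\in\BL}\left\Vert E[f(B_r)|x_{-T+1},\ldots,x_0]-Ef(Z)\right\Vert_1.
\]

\begin{lemma}\label{Position}
Assume that Condition \ref{DM} holds.\newline
(i) $\Delta_\tau\leq\min\{D(r_\tau,T_\tau),2C\sqrt{\upsilon_\tau}\}+o(1)$.\newline
(ii) Suppose that, along $S$, $\liminf\upsilon_\tau>0$ and $\hat V_\tau-\sqrt{\upsilon_\tau}B_{r_\tau}\rightarrow_p0$ for some $\A_\tau$-measurable $\hat V_\tau$. Then $\liminf\Delta_\tau>0$ along $S$.
\end{lemma}

\begin{proof}See Appendix.\end{proof}

This settles the case $r_\tau=T_\tau$ of a panel at the start of the sample. There $T_\tau=o(\tau)$ is sufficient for the joint limit theorem, and it is necessary when $x_s=\nu_s$. If $(\nu_s,x_s)$ is also strongly mixing, $T_\tau=o(\tau)$ is sufficient at every position.\footnote{By Lemma \ref{Position}(i) it is enough to show that $D(r,T)\rightarrow0$ when $T=o(r)$. Deleting the last $T+\lceil\sqrt r\rceil$ terms changes $B_r$ by $o(1)$ in $L_2$. For a function of the remaining terms that is bounded by one, the conditional and unconditional means differ in $L_1$ by at most four times the strong mixing coefficient at lag $\lceil\sqrt r\rceil$.} A mixingale condition, however, restricts only predictions of the future, whereas $D(r,T)$ concerns predictions of the past.

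\subsection{A Mixingale That Records Its History\label{Records}}

The \emph{weight} of a set $S$ of sample sizes is
\[
w(S)=\sum_{j\geq0}\frac{1}{T_j^\ast(S)},\qquad
T_j^\ast(S)=\min\left\{T_\tau:\tau\in S,\ 2^j\leq\tau<2^{j+1}\right\}.
\]
We call $j$ the \emph{scale} of $\tau$ when $2^j\leq\tau<2^{j+1}$. Scales that do not occur in $S$ contribute zero to the sum. The weight is monotone and subadditive in $S$.

Let $F$ be a symmetric distribution with variance $\eta$, a finite fourth moment and no atom at zero, whose support contains at least three positive points. Examples are the standard Gaussian law and the uniform law on $\{\pm1,\pm2,\pm3\}$.

\begin{theorem}\label{Construction}
Fix such an $F$, a number $\rho\in(0,1)$, a design, and an infinite set $S$ with $w(S)<\infty$. There is a strictly stationary ergodic process $\nu_t$, adapted to a stationary filtration $\M_t$, with the following properties.\newline
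(i) The marginal law of $\nu_t$ is $F$. Its conditional law given $\M_{t-1}$ is symmetric, has variance $\eta$, and has a density with respect to $F$ that lies in $[1-\rho,1+\rho]$.\newline
(ii) For every $p$ there is a $k_p$ such that $(\nu_{k+1},\ldots,\nu_{k+p})$ is independent of $\M_0$ for all $k\geq k_p$.\newline
(iii) There are functions $\hat V_\tau$ of $(\nu_{-T_\tau+1},\ldots,\nu_0)$ such that
\[
\hat V_\tau-\frac{1}{\sqrt\tau}\sum_{s=-r_\tau+1}^0\nu_s\rightarrow_p0\quad\text{as }\tau\rightarrow\infty\text{ in }S.
\]
\end{theorem}

\begin{proof}See Appendix.\end{proof}

By (i), $E[\bar Z_m|\M_0]=0$ and $E[\bar Z_m^2|\M_0]=\eta$, and Burkholder's inequality bounds $E[\bar Z_m^4]$. Hence Condition \ref{DM} holds. By (ii), every integrable function of finitely many consecutive shocks has mixingale coefficients that vanish from some lag on. Nevertheless, when $r_\tau=\tau$ the shocks of the panel period determine $Z_\tau$ in the limit along $S$.

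The construction uses an even function $h$ with
\begin{equation}
|h|\leq\rho,\qquad\int h\,dF=\int v^2h(v)\,dF(v)=0,\qquad\chi\equiv\int h^2dF>0.\label{h}
\end{equation}
Such a function exists among the linear combinations of the indicators of three disjoint symmetric sets of positive probability. For $|\theta|\leq1$ the law $dF_\theta=(1+\theta h)dF$ is symmetric with variance $\eta$. We draw $\nu_t$ from $F_\theta$, where $\theta$ reports one of the past partial sums. A pattern in the recent signs indicates which sum is reported. To be read from a window of length $T$, a sum must be reported with frequency well above $1/T$. These frequencies have to be summable, which is how $w(S)$ enters.

\subsection{An Information Bound}

We now show that no other construction does better. Let $I(\cdot\,;\cdot)$ denote mutual information, in natural logarithms.

\begin{condition}\label{Info}
$J\equiv\sup_{m\geq1}I(x_0;x_{-m},\ldots,x_{-1})<\infty$.
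\end{condition}

The condition requires no decay of dependence. It holds whenever $x_s$ takes finitely many values. It also holds when $x_s$ is real with finite variance and its conditional density given the past is bounded by a constant $M$, because then $J\leq\frac12\log(2\pi e\operatorname{Var}(x_0))+\log M$. This covers causal ARMA and GARCH processes with finite variance and a bounded innovation density. The process in Theorem \ref{Construction}, with $x_s=\nu_s$, has $J\leq\log(1+\rho)$.

\begin{theorem}\label{Bound}
Assume that Conditions \ref{DM} and \ref{Info} hold. Then, for every design and every $\epsilon>0$,
\[
w\left(\{\tau:\Delta_\tau>\epsilon\}\right)<\infty.
\]
\end{theorem}

\begin{proof}See Appendix.\end{proof}

Normalized sums at $N$ well separated scales are nearly independent. A window that is informative about each of them therefore holds information of order $N$. By stationarity its neighbors hold information about the same sums, so that the process has a redundancy of order $N/T$ per period. The proof shows that the redundancies arising at different window lengths add up, and Condition \ref{Info} bounds their total.

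\subsection{The Integral Test}

Call an aggregate process \emph{admissible} if it satisfies Conditions \ref{DM} and \ref{Info}. The two theorems combine into our main result.

\begin{corollary}\label{Main}
Consider a design with $\liminf\upsilon_\tau>0$.\newline
(a) Let $S$ be infinite. Some admissible process has $\liminf\Delta_\tau>0$ along $S$ if and only if $w(S)<\infty$.\newline
(b) The joint limit theorem holds along $\mathbb{N}$ for every admissible process if and only if $\sup_\tau T_\tau<\infty$.\newline
(c) Let $T_\tau$ be nondecreasing. There is an admissible process for which the joint limit theorem fails along every infinite set if and only if
\[
\sum_{\tau\geq1}\frac{1}{\tau T_\tau}<\infty.
\]
(d) If $T_\tau=O(\log\tau)$, then for each admissible process the joint limit theorem holds along a set $S$ of logarithmic density one, that is, with $\sum_{\tau\in S,\,\tau\leq N}\tau^{-1}\sim\log N$.
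\end{corollary}

\begin{proof}See Appendix.\end{proof}

Condition \ref{Info} cannot be dropped from Theorem \ref{Bound}. As in Andrews (1984), let $\nu_s=\nu_{s-1}/2+\varepsilon_s$ with iid fair signs $\varepsilon_s$. This bounded mixingale satisfies Condition \ref{DM}, and $\nu_0$ determines the whole past almost surely. With $x_s=\nu_s$, $r_\tau=\tau$ and $T_\tau=1$, Lemma \ref{Position}(ii) gives $\liminf\Delta_\tau>0$, although $w(\mathbb{N})=\infty$.

Stationarity cannot be dropped either. Start a process at date $1$, put $g_t=\tanh(t^{-1/2}\sum_{s<t}\nu_s)$, and draw $\nu_t$ from $F_{\theta}$ with $\theta=(g_t-Eg_t)/2$. The $\nu_t$ are martingale differences with marginal law $F$, conditional variance $\eta$ and conditional density at most $1+\rho$ with respect to $F$. The martingale central limit theorem gives $\bar Z_\tau\rightarrow_dZ$. We have $Eh(\nu_\tau)=0$, but
\[
E[h(\nu_\tau)\tanh\bar Z_\tau]=\tfrac{\chi}{2}\operatorname{Var}(g_\tau)+o(1)\rightarrow\tfrac{\chi}{2}\operatorname{Var}(\tanh Z)>0.
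\]
For heterogeneous mixingales, then, even the single last shock need not be asymptotically independent of the time series average.

\section{Standard Errors}

We return to the experiment (\ref{Example}), with $\beta\neq0$ and $n/\tau\rightarrow\kappa\in(0,\infty)$. The standardized statistic of HKM (Section 4) becomes
\[
t_\tau=\frac{\sqrt n(\hat\beta-\beta)}{2\left((1+\nu_0^2)^2\lambda_\tau^2+\kappa\eta\pi^2\nu_0^2\right)^{1/2}}.
\]
The denominator uses true values, so that errors in estimating the long run variance play no role. Call the scales $\lambda_\tau$ \emph{regular} if they are $\A_\tau$-measurable and lie in $[1/M,M]$ for some constant $M$. Let $c$ be the $1-\alpha/2$ quantile of $N(0,1)$.

\begin{theorem}\label{Size}
(i) If Condition \ref{DM} holds and $\Delta_\tau\rightarrow0$ along $S$, then $t_\tau\rightarrow_dN(0,1)$ along $S$ for all regular scales.\newline
(ii) Let $S$ and $\nu_t$ be as in Theorem \ref{Construction}. For every $\epsilon>0$ there are regular scales such that $\liminf P(|t_\tau|>c)\geq2\alpha-\alpha^2-\epsilon$ along $S$.
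\end{theorem}

\begin{proof}See Appendix.\end{proof}

Suppose, for instance, that idiosyncratic risk may respond to the last $(\log\tau)(\log\log\tau)^2$ shocks. A test of nominal size $5\%$ can then reject a true null with probability above $9.7\%$ at every large sample size.

The distortion can be larger when several time series moments are used. Take $p$ independent copies of the process, so that $Z_\tau$ and $\hat V_\tau$ are vectors. The unit loading vector $b_\tau=\hat V_\tau/\Vert\hat V_\tau\Vert$ is a function of the shocks in the panel period, and $(b_\tau'Z_\tau)^2/\eta$ converges along $S$ to a chi-squared law with $p$ degrees of freedom. The usual standard error treats it as having one. For $p=5$ it exceeds the $5\%$ critical value with limiting probability about $0.57$.

\section{Conclusions}

Within the class of stationary processes that satisfy Conditions \ref{DM} and \ref{Info}, the short panel theorem of HKM extends to all $T=o(\tau)$ when the panel opens the time series sample. It extends to no unbounded $T$ when a positive fraction of the sample precedes the end of the panel. In that case the sets of sample sizes throughout which it can fail are exactly the sets of finite weight.

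These are worst case statements. The process and the panel models in our example are built for the purpose, and they do not contradict any result for fixed $T$. They show that a limit theory for a growing recent panel needs an assumption of another kind, such as strong mixing or a restriction on how the panel statistic depends on the history of shocks.

\newpage
\appendix

\section{Proofs}

We first record a uniform version of (\ref{CCLT}). Let $P_m$ be a regular conditional distribution of $\bar Z_m$ given $\M_0$. Then
\begin{equation}
\omega(m)\equiv E\sup_{f\in\BL}\left|\int f\,dP_m-Ef(Z)\right|\rightarrow0.\label{Uniform}
\end{equation}
Indeed, for any $A,\epsilon>0$, finitely many members of $\BL$ approximate all others to within $\epsilon$ on $[-A,A]$. Applying (\ref{CCLT}) to these members, and Chebyshev's inequality outside $[-A,A]$, gives $\limsup\omega(m)\leq2\epsilon+4C^2/A^2$.

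\bigskip

\begin{proof}[Proof of Lemma \ref{Equivalence}]
Suppose that $\Delta_\tau\rightarrow0$ along $S$. Given the aggregate process, the $y_{i,\tau}$ are iid and centered, with absolute moment of order $2+\delta$ at most $K$. Along any sequence of such laws the Lindeberg condition holds, and the variances converge on a subsequence. The central limit theorem therefore holds uniformly over these laws in the bounded Lipschitz metric. Hence $Y_\tau$ may be replaced by $\sigma_\tau\xi$ in (\ref{Joint}).

Since $\sigma_\tau\leq K^{1/(2+\delta)}$, we can round $\sigma_\tau$ to a finite grid of mesh $\epsilon$ at a cost $O(\epsilon)$. The event that the rounded value equals a given $\sigma$ belongs to $\A_\tau$, and $z\mapsto E\varphi(\sigma\xi,z)$ is a constant multiple of a member of $\BL$. Each grid point thus contributes $O(\Delta_\tau)$, and (\ref{Joint}) follows.

Conversely, take $\varphi(y,z)=f(z)$ in (\ref{Joint}) and let $\zeta_\tau$ be the sign of $E[f(Z_\tau)|\A_\tau]-Ef(Z)$. This shows that the norm in the definition of $\Delta_\tau$ tends to zero for each $f\in\BL$. The approximation used for (\ref{Uniform}) makes the convergence uniform in $f$.
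\end{proof}

\begin{proof}[Proof of Lemma \ref{Position}]
Write $r=r_\tau$, $\upsilon=\upsilon_\tau$ and $m=\tau-r$. Then $Z_\tau=\sqrt\upsilon B_r+\sqrt{1-\upsilon}\bar Z_m$, where the last term is absent if $m=0$. For $f\in\BL$ let
\[
f_\upsilon(z)=Ef\left(\sqrt\upsilon z+\sqrt{1-\upsilon}Z\right).
\]
This function belongs to $\BL$, has Lipschitz constant at most $\sqrt\upsilon$, and satisfies $Ef_\upsilon(Z)=Ef(Z)$. As $B_r$ is $\M_0$-measurable, the norm $\Vert E[f(Z_\tau)|\M_0]-f_\upsilon(B_r)\Vert_1$ is at most $\omega(m)$ when $m\geq1$, and it is always at most $2C\sqrt{m/\tau}$. Use the first bound if $m\geq\sqrt\tau$ and the second otherwise. Since $\A_\tau\subset\M_0$, we obtain
\begin{equation}
\sup_{f\in\BL}\left\Vert E[f(Z_\tau)|\A_\tau]-E[f_\upsilon(B_r)|\A_\tau]\right\Vert_1\rightarrow0.\label{Reduction}
\end{equation}
Part (i) follows from the definition of $D$ and from $\Vert f_\upsilon(B_r)-Ef_\upsilon(Z)\Vert_1\leq2C\sqrt\upsilon$.

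For (ii) take $f=\sin$. Then $Ef(Z)=0$ and $f_\upsilon(z)=e^{-(1-\upsilon)\eta/2}\sin(\sqrt\upsilon z)$. By assumption, $\sin(\sqrt\upsilon B_r)$ is within $o(1)$ in $L_1$ of an $\A_\tau$-measurable variable. Since $r\rightarrow\infty$ along $S$, (\ref{Reduction}) and (\ref{Uniform}) give
\[
\Delta_\tau\geq e^{-\eta/2}E|\sin(\sqrt\upsilon B_r)|-o(1)=e^{-\eta/2}E|\sin(\sqrt\upsilon Z)|-o(1).
\]
The last expectation is continuous and positive for $\upsilon\in(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Construction}]
\emph{Step 1: messages and addresses.} In this proof $j$ ranges over the positive scales that occur in $S$. Put $\bar T_j=\min\{T_j^\ast(S),j^2\}$, so that $\sum_j1/\bar T_j<\infty$. Choose positive integers $q_j\rightarrow\infty$ with $\sum_jq_j/\bar T_j<\infty$, and then $j_1<j_2<\cdots$ such that
\[
\sum_{j\geq j_m}q_j/\bar T_j\leq16^{-m}/2.
\]
Say that $j$ has \emph{level} $m$ if $j_m\leq j<j_{m+1}$. Each level contains finitely many scales, so the level tends to infinity with $j$. We ignore the scales below $j_1$. If $j$ has level $m$, then $\bar T_j\geq2\cdot16^m$. Set $\ell_j=\lceil\log_2(16^{-m}\bar T_j)\rceil$ and $p_j=2^{-\ell_j}$. Then
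\begin{equation}
\frac{16^m}{2\bar T_j}\leq p_j\leq\frac{16^m}{\bar T_j},\qquad
2^{m+1}\leq\frac{\bar T_j}{4},\qquad\ell_j\leq\frac{\bar T_j}{4}.\label{Sizes}
\end{equation}

A \emph{message} is a pair $a=(j,b)$ with $b\in\{1,\ldots,q_j\}$. Its level is that of $j$, and its horizon is $r(a)=\lceil b2^{j+1}/q_j\rceil\leq2^{j+1}$. By (\ref{Sizes}), the sum of $q_j2^{-\ell_j}$ over the scales of level $m$ is at most one. This is Kraft's condition for the existence of a prefix code with the given word lengths (Cover and Thomas, 2006, Theorem 5.2.1). We can therefore assign to each message $a=(j,b)$ of level $m$ an address $c_a\in\{-1,1\}^{\ell_j}$, so that no address of that level is a prefix of another.

\emph{Step 2: the process.} Let $(\varepsilon_t,\Lambda_t,U_t)$, $t\in\mathbb{Z}$, be iid innovations with independent components. Here $\varepsilon_t$ is a fair sign, $P(\Lambda_t=m)=2^{-m}$ for $m\geq1$, and $U_t$ is uniform on $(0,1)$. Let $\M_t$ be generated by the innovations up to date $t$. With $h$ as in (\ref{h}), let $Q(\theta,\cdot)$ be the quantile function of the absolute value of a draw from $F_\theta$. For $m\geq1$ and messages $a=(j,b)$ of level $m$, define
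\begin{align*}
W_m(t)&=\prod_{i=1}^m\varepsilon_{t-2^i},\\
\one_a(t)&=1\left\{\left(\varepsilon_{t-2^{m+1}-1},\ldots,\varepsilon_{t-2^{m+1}-\ell_j}\right)=c_a\right\},\\
V_a(t)&=2^{-j/2}\sum_{s=t-r(a)+1}^t\nu_s1\{\Lambda_s<m\},\\
H_m(t)&=\sum_{a\text{ of level }m}\one_a(t)\tanh V_a(t-2^{m+1}-1),
\end{align*}
and set
\[
\nu_t=\varepsilon_t\,Q\left(W_m(t)H_m(t),U_t\right)\quad\text{on the event }\{\Lambda_t=m\}.
\]
At most one indicator in $H_m(t)$ is nonzero, so $|H_m(t)|\leq1$.

The definition is not circular, because $H_m$ uses only shocks with $\Lambda_s<m$. Induction on $m$ yields finite nondecreasing $L_m$ such that $\nu_t1\{\Lambda_t=m\}$ is a time invariant function of the innovations dated $t-L_m,\ldots,t$. This function involves $U_s$ only if $\Lambda_s\leq m$. In particular $\nu_t$ is adapted, stationary and ergodic. Note that $H_m(t)$ and $\one_a(t)$ are $\M_{t-2^{m+1}-1}$-measurable. Also, $\varepsilon_t$ is almost surely the sign of $\nu_t$, since $F$ has no atom at zero.

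\emph{Step 3: proof of (i).} Given $\M_{t-1}$ and $\Lambda_t=m$, the law of $\nu_t$ is $F_{W_m(t)H_m(t)}$. Given $\M_{t-1}$ alone it is therefore $F_{\theta_t}$, where
\[
\theta_t=\sum_{m\geq1}2^{-m}W_m(t)H_m(t).
\]
Every term is the product of $\varepsilon_{t-2}$ and an $\M_{t-3}$-measurable variable. Hence $E\theta_t=0$ and $\nu_t$ has law $F$, which proves (i). We also see that $E[h(\nu_t)|\M_{t-1}]=\chi\theta_t$. For any set $\mathcal{L}$ of levels, $\nu_t1\{\Lambda_t\in\mathcal{L}\}$ is a martingale difference with variance $\eta P(\Lambda_t\in\mathcal{L})$.

\emph{Step 4: proof of (ii).} Choose integers $1\leq i_0<i_1<\cdots<i_{p+1}$ with $2^{i_0-1}\geq p$ and $2^{i_{l+1}}\geq L_{i_l}+p$ for $0\leq l\leq p$. Let $k\geq k_p\equiv2^{i_{p+1}}$. The levels $\Lambda_{k+1},\ldots,\Lambda_{k+p}$ are independent of $\M_0$, so it suffices to prove the claim conditionally on their values.

One of the $p+1$ intervals $[i_l,i_{l+1})$ contains none of these $p$ values. Fix such an $l$, and put $i=i_{l+1}$ and $L=L_{i_l}$. Every date $t$ of the block $\{k+1,\ldots,k+p\}$ is either \emph{low}, meaning $\Lambda_t<i_l$, or \emph{high}, meaning $\Lambda_t\geq i$. For low $t$, the shock $\nu_t$ is a function of innovations dated $k+1-L\geq1$ or later, and it does not involve $U_s$ for any high $s$.

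For high $t$ let $t^\ast=t-2^i$. These dates are distinct and satisfy $1\leq t^\ast\leq k-L$. The sign $\varepsilon_{t^\ast}$ is a factor of $W_{\Lambda_t}(t)$, and it enters the block in no other way:
\begin{itemize}
\item It predates the block and all innovations on which the low shocks depend.
\item It is not a factor of $W_{\Lambda_s}(s)$ for another date $s$ of the block. Otherwise $0<|2^{i'}-2^i|<p$ for some $i'$, contradicting $2^{i-1}\geq p$.
\item It does not enter $H_{\Lambda_s}(s)$ for any high $s$. That variable depends only on dates up to $s-2^{i+1}-1$, which is less than $t^\ast$.
\end{itemize}
Now condition on all components of all innovations except the pairs $(\varepsilon_{t^\ast},U_t)$ with $t$ high. This fixes the innovations up to date $0$, the low shocks, and all signs in the block. For high $t$ we have $|\nu_t|=Q(\varepsilon_{t^\ast}\vartheta_t,U_t)$ with $\vartheta_t$ fixed. Because $(F_\vartheta+F_{-\vartheta})/2=F$, these absolute values are conditionally iid, with a law that does not depend on the conditioning variables. The low shocks and the signs in the block are functions of innovations with positive dates, so they are jointly independent of $\M_0$. It follows that the whole block is independent of $\M_0$.

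\emph{Step 5: reading a message.} Fix $a=(j,b)$ of level $m$, and let $N=\lfloor\bar T_j/2\rfloor$. Then $N\geq\bar T_j/3$, so $Np_j\geq16^m/6$. Define
\[
G_a=\frac{2^m}{\chi Np_j}\sum_{t=-N+1}^0h(\nu_t)W_m(t)\one_a(t).
\]
By (\ref{Sizes}), $N+2^{m+1}+\ell_j\leq\bar T_j$. Thus $G_a$ is a function of $\nu_{-\bar T_j+1},\ldots,\nu_0$. Its summands decompose as
\begin{align}
h(\nu_t)W_m(t)\one_a(t)&=\left(h(\nu_t)-\chi\theta_t\right)W_m(t)\one_a(t)\label{Noise}\\
&\quad+\chi\sum_{l\neq m}2^{-l}W_l(t)W_m(t)H_l(t)\one_a(t)\label{Cross}\\
&\quad+\chi2^{-m}\one_a(t)\tanh V_a(t-2^{m+1}-1).\label{Signal}
\end{align}

The terms (\ref{Noise}) are martingale differences with second moment at most $E\one_a(t)=p_j$. For (\ref{Cross}), fix $l\neq m$ and put $d=2^{\min\{l,m\}+1}$. The common factors of $W_l(t)$ and $W_m(t)$ cancel, so $W_l(t)W_m(t)H_l(t)\one_a(t)$ is the product of $\varepsilon_{t-d}$ and an $\M_{t-d-1}$-measurable variable. These variables are therefore orthogonal in $t$, again with second moment at most $p_j$. The contribution of (\ref{Noise}) and (\ref{Cross}) to $G_a$ thus has $L_2$ norm at most
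\[
\left(1+\chi^{-1}\right)\frac{2^m}{\sqrt{Np_j}}\leq\sqrt6\left(1+\chi^{-1}\right)2^{-m}.
\]

In (\ref{Signal}) the argument of $V_a$ is within $\bar T_j$ of zero. Hence
\[
\left\Vert V_a(t-2^{m+1}-1)-V_a(0)\right\Vert_2\leq2\left(\eta\bar T_j2^{-j}\right)^{1/2}.
\]
By the Cauchy--Schwarz inequality and $1/p_j\leq\bar T_j\leq j^2$, replacing this argument by zero changes $G_a$ by at most $2\sqrt\eta\,j^22^{-j/2}$ in $L_1$. After the replacement, the contribution of (\ref{Signal}) is
\[
\tanh V_a(0)\cdot\frac{1}{Np_j}\sum_{t=-N+1}^0\one_a(t).
\]
Two occurrences of the address at a distance $0<k<\ell_j$ prescribe $\ell_j+k$ signs, so $E[\one_a(t)\one_a(t+k)]\leq p_j2^{-k}$. At distances $k\geq\ell_j$ the indicators are independent. The last sum thus has mean $Np_j$ and variance at most $3Np_j$, and $Np_j\rightarrow\infty$. Altogether,
\begin{equation}
\max_{a=(j,b),\ b\leq q_j}\left\Vert G_a-\tanh V_a(0)\right\Vert_1\rightarrow0\quad\text{as }j\rightarrow\infty.\label{Decode}
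\end{equation}

\emph{Step 6: proof of (iii).} Let $\tau\in S$ have scale $j$ of level $m$. Take $a=(j,b)$ with $b=\lceil r_\tau q_j2^{-j-1}\rceil$, so that $0\leq r(a)-r_\tau\leq2^{j+1}/q_j+1$. By Step 3,
\[
\Big\Vert V_a(0)-2^{-j/2}\sum_{s=-r_\tau+1}^0\nu_s\Big\Vert_2\leq\left(2\eta P(\Lambda_0\geq m)\right)^{1/2}+\left(\eta(2/q_j+2^{-j})\right)^{1/2}\rightarrow0.
\]
Let $\hat V_\tau=(2^j/\tau)^{1/2}\operatorname{artanh}G_a$ if $|G_a|<1$, and $\hat V_\tau=0$ otherwise. Since $\bar T_j\leq T_\tau$, this is a function of $\nu_{-T_\tau+1},\ldots,\nu_0$. The variables $V_a(0)$ are tight because $E[V_a(0)^2]\leq2\eta$. Hence (\ref{Decode}) implies $\hat V_\tau-(2^j/\tau)^{1/2}V_a(0)\rightarrow_p0$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Bound}]
We use the chain rule for mutual information and the Donsker--Varadhan inequality (see Gray, 2011). The latter states that, for bounded measurable $\Phi$,
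\begin{equation}
I(X;G)\geq E\Phi(X,G)-\log E\exp\Phi(X,G'),\label{DV}
\end{equation}
where $G'$ has the law of $G$ and is independent of $X$. We combine it with a sub-Gaussian bound, in the manner of Russo and Zou (2016).

\emph{Step 1: reductions.} Let $S=\{\tau:\Delta_\tau>2\epsilon\}$ with $\epsilon\in(0,1)$. It suffices to show that $w(S)<\infty$. For each scale $j$ that occurs in $S$, pick a $\tau\in S$ of that scale with $T_\tau=T_j^\ast\equiv T_j^\ast(S)$, and let $r_j^\ast=r_\tau$. Put $\upsilon_0=\epsilon^2/(4C^2)$. By Lemma \ref{Position}(i), for all but finitely many $j$ we have $\upsilon_02^j\leq r_j^\ast<2^{j+1}$, and there is an $f_j\in\BL$ with
\begin{equation}
\left\Vert E\left[f_j(B_{r_j^\ast})-Ef_j(Z)\,\middle|\,x_{-T_j^\ast+1},\ldots,x_0\right]\right\Vert_1>\epsilon.\label{Bad}
\end{equation}

Let $b=\log(2+16/\epsilon)$, and let $L\geq32b/\epsilon^2$ be a power of two. Choose a positive integer $g$ such that $\varrho\equiv2^{1-g}/\upsilon_0$ satisfies $\varrho\leq1/2$ and $2C\sqrt\varrho\leq\epsilon/8$.

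The scales with $T_j^\ast>j^2$ make a finite contribution to $w(S)$, and we discard them. After discarding finitely many more, we may assume that all remaining scales satisfy the bounds on $r_j^\ast$, inequality (\ref{Bad}), and
\begin{equation}
\sup_{m\geq\upsilon_02^{j-1}}\omega(m)\leq\frac\epsilon8,\qquad
2C\left(\frac{2Lj^2}{\upsilon_02^j}\right)^{1/2}\leq\frac\epsilon8.\label{Large}
\end{equation}
It is enough to bound $\sum1/T_j^\ast$ over the remaining scales in one residue class modulo $g$.

Fix $T\in\{1,2,4,\ldots\}$, and let $j_1>\cdots>j_N$ be any scales in this class with $T/2<T_{j_i}^\ast\leq T$. We shall bound $N/T$. Write $R_i=r_{j_i}^\ast$ and $R_{N+1}=0$. Then $R_{i+1}\leq\varrho R_i$ and $T\leq2j_i^2$. Let
\[
\psi_i=f_{j_i}(B_{R_i})-Ef_{j_i}(Z).
\]

\emph{Step 2: a martingale across scales.} Define
\[
B_i'=\frac{1}{\sqrt{R_i-R_{i+1}}}\sum_{s=-R_i+1}^{-R_{i+1}}\nu_s,\qquad
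\Gamma_i=f_{j_i}(B_i')-E\left[f_{j_i}(B_i')\,\middle|\,\M_{-R_i}\right].
\]
We have $\Vert B_{R_i}-B_i'\Vert_2\leq C\sqrt\varrho+C(1-\sqrt{1-\varrho})\leq\epsilon/8$. Since $R_i-R_{i+1}\geq\upsilon_02^{j_i-1}$, stationarity and (\ref{Large}) show that the conditional expectation in $\Gamma_i$ is within $\epsilon/8$ of $Ef_{j_i}(Z)$ in $L_1$. Thus $\Vert\Gamma_i-\psi_i\Vert_1\leq\epsilon/4$.

Let $G_i$ be $\Gamma_i$ rounded to a nearest multiple of $\epsilon/4$, and let $G=(G_1,\ldots,G_N)$. Then
\begin{equation}
\Vert G_i-\psi_i\Vert_1\leq3\epsilon/8.\label{Close}
\end{equation}
As $|\Gamma_i|\leq2$, the vector $G$ takes at most $e^{bN}$ values.

The variable $\Gamma_i$ is $\M_{-R_{i+1}}$-measurable. Given $\M_{-R_i}$, it has mean zero and lies in an interval of length two. By the lemma of Hoeffding (1963), $E[e^{\vartheta\Gamma_i}|\M_{-R_i}]\leq e^{\vartheta^2/2}$ for all real $\vartheta$. Iterating, we find for every fixed $v\in\{-1,1\}^N$ and $\vartheta>0$ that
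\begin{equation}
E\exp\Big(\vartheta\sum_{i=1}^Nv_iG_i\Big)\leq\exp\left(N\left(\frac{\vartheta^2}{2}+\frac{\vartheta\epsilon}{8}\right)\right).\label{MGF}
\end{equation}

\emph{Step 3: each of $L$ adjacent windows is informative about $G$.} For $l=1,\ldots,L$ let $X_l=(x_{-lT+1},\ldots,x_{-(l-1)T})$. Because $T\geq T_{j_i}^\ast$, (\ref{Bad}) provides functions $\zeta_i$ with values in $\{-1,1\}$ such that $E[\zeta_i(X_1)\psi_i]>\epsilon$. By stationarity,
\[
E\left[\zeta_i(X_l)\left(\psi_i\circ\Theta^{-(l-1)T}\right)\right]>\epsilon.
\]
A partial sum and its shift by $k$ periods differ by the difference of two partial sums of length $k$. Hence (\ref{Large}) gives
\[
\left\Vert\psi_i\circ\Theta^{-(l-1)T}-\psi_i\right\Vert_1\leq2C\sqrt{LT/R_i}\leq\epsilon/8.
\]
Together with (\ref{Close}), this shows that $E[\zeta_i(X_l)G_i]\geq\epsilon/2$ for all $i$ and $l$. Apply (\ref{DV}) with $\Phi(X_l,G)=\vartheta\sum_i\zeta_i(X_l)G_i$ and $\vartheta=3\epsilon/8$. In view of (\ref{MGF}),
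\begin{equation}
I(X_l;G)\geq N\left(\frac{3\vartheta\epsilon}{8}-\frac{\vartheta^2}{2}\right)=\frac{9\epsilon^2N}{128}\geq\frac{\epsilon^2N}{16}.\label{Lower}
\end{equation}

\emph{Step 4: the cost in redundancy.} Let
\[
\bar I(T)=\frac1T\sum_{m=1}^{T-1}I(x_0;x_{-m},\ldots,x_{-1}).
\]
This is the average of the first $T$ terms of a nondecreasing sequence that starts at zero and is bounded by $J$. So $\bar I$ is nondecreasing, with values in $[0,J]$. By the chain rule, $T\bar I(T)$ is the Kullback--Leibler divergence of the law of $T$ consecutive states from the product of their marginal laws. For $LT$ states this divergence splits into a part within the windows $X_l$ and a part between them:
\[
LT\,\bar I(LT)=LT\,\bar I(T)+\sum_{l=2}^LI(X_l;X_1,\ldots,X_{l-1}).
\]
All terms are finite. A further application of the chain rule gives
\begin{align*}
\sum_{l=1}^LI(X_l;G)&\leq\sum_{l=1}^LI(X_l;G,X_1,\ldots,X_{l-1})\\
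&=\sum_{l=2}^LI(X_l;X_1,\ldots,X_{l-1})+I(X_1,\ldots,X_L;G)\\
&\leq LT\left(\bar I(LT)-\bar I(T)\right)+bN.
\end{align*}
By (\ref{Lower}) the left side is at least $L\epsilon^2N/16$, while $bN\leq L\epsilon^2N/32$. Therefore
\begin{equation}
\frac NT\leq\frac{32}{\epsilon^2}\left(\bar I(LT)-\bar I(T)\right).\label{Count}
\end{equation}

\emph{Step 5: summation.} The scales $j_1,\ldots,j_N$ were arbitrary. Hence (\ref{Count}) bounds the total number of scales in the class with $T/2<T_j^\ast\leq T$. Each of these contributes at most $2/T$ to the weight. The constant $L$ is a power of two that does not depend on $T$, so the sum over $T=2^m$ telescopes:
\[
\sum_{j\text{ in the class}}\frac{1}{T_j^\ast}\leq\frac{64}{\epsilon^2}\sum_{m\geq0}\left(\bar I(L2^m)-\bar I(2^m)\right)\leq\frac{64J\log_2L}{\epsilon^2}.
\]
There are $g$ classes, so $w(S)<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Main}]
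(a) If $w(S)<\infty$, the process of Theorem \ref{Construction} with $x_s=\nu_s$ is admissible, and Lemma \ref{Position}(ii) applies to it. Conversely, if $\liminf\Delta_\tau>0$ along $S$, then all but finitely many members of $S$ lie in $\{\tau:\Delta_\tau>\epsilon\}$ for some $\epsilon>0$. Theorem \ref{Bound} gives $w(S)<\infty$.

(b) If $T_\tau$ is bounded, every infinite set has infinite weight. By Theorem \ref{Bound}, each set $\{\tau:\Delta_\tau>\epsilon\}$ is then finite, so $\Delta_\tau\rightarrow0$. If $T_\tau$ is unbounded, choose $\tau_1<\tau_2<\cdots$ with $T_{\tau_k}\geq2^k$. This set has finite weight, and (a) applies. Lemma \ref{Equivalence} completes both directions.

(c) By Lemma \ref{Equivalence}, failure along every infinite set is equivalent to $\liminf\Delta_\tau>0$. By (a) this is possible if and only if $w(\mathbb{N})=\sum_j1/T_{2^j}$ is finite. Cauchy's condensation test shows that this series converges together with $\sum_\tau1/(\tau T_\tau)$.

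(d) By Theorem \ref{Bound}, the positive scales $j$ that occur in $\{\tau:\Delta_\tau>\epsilon\}$ satisfy $\sum1/j<\infty$, so they have natural density zero. Each scale contributes at most one to $\sum1/\tau$. Hence $\{\tau:\Delta_\tau>\epsilon\}$ has logarithmic density zero for every $\epsilon>0$. If $\epsilon_\tau$ decreases to zero slowly enough, the set $\{\tau:\Delta_\tau\leq\epsilon_\tau\}$ therefore has logarithmic density one, and Lemma \ref{Equivalence} applies to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Size}]
The variable $\xi_n=\sqrt n(\hat\pi-\pi)/(2\lambda_\tau)$ depends only on the $(d_i,u_i)$, apart from the negligible event that one treatment group is empty. It converges in law to $N(0,1)$. For regular scales, (\ref{Expansion}) gives
\[
t_\tau=\sqrt{1-a_\tau^2}\,\xi_n-a_\tau\frac{Z_\tau}{\sqrt\eta}+o_p(1),\qquad
a_\tau=\frac{\pi\nu_0\sqrt{\kappa\eta}}{\left((1+\nu_0^2)^2\lambda_\tau^2+\kappa\eta\pi^2\nu_0^2\right)^{1/2}}.
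\]

(i) The coefficient $a_\tau\in[-1,1]$ is $\A_\tau$-measurable. Round it to a finite grid, as in the proof of Lemma \ref{Equivalence}. This shows that $(\xi_n,Z_\tau)$ may be replaced by $(\xi,Z)$ in the expectation of any bounded Lipschitz function of $t_\tau$, at a cost $o(1)$. The resulting variable is exactly $N(0,1)$.

(ii) Let $E_\tau=\{|\hat V_\tau|>c\sqrt\eta\}$. Set $\lambda_\tau=1/M$ on $E_\tau$ and $\lambda_\tau=M$ otherwise. Let $t_\tau^\circ$ equal $|Z_\tau|/\sqrt\eta$ on $E_\tau$ and $|\xi_n|$ otherwise.

On $E_\tau$, the quantity $1-|a_\tau|$ is a function of $(\nu_0,M)$ alone. It tends to zero almost surely as $M\rightarrow\infty$, because $\pi\nu_0\neq0$ almost surely. The same is true of $|a_\tau|$ outside $E_\tau$. Since $(\xi_n,Z_\tau)$ is tight, for every $\epsilon'>0$ we have
\[
\lim_{M\rightarrow\infty}\limsup_{\tau\in S}P\left(\big||t_\tau|-t_\tau^\circ\big|>\epsilon'\right)=0.
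\]
By Theorem \ref{Construction}(iii), $\hat V_\tau-Z_\tau\rightarrow_p0$ along $S$. Hence $t_\tau^\circ$ converges in law along $S$ to the variable that equals $|Z|/\sqrt\eta$ when $|Z|/\sqrt\eta>c$ and $|\xi|$ otherwise. This variable has a continuous distribution and exceeds $c$ with probability $\alpha+(1-\alpha)\alpha$. Taking $M$ large proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A84} Andrews, D. W. K. (1984): ``Non-Strong Mixing Autoregressive Processes,'' \emph{Journal of Applied Probability}, 21, 930--934.

\bibitem{BP09} Bradley, R. C., and A. R. Pruss (2009): ``A Strictly Stationary, $N$-Tuplewise Independent Counterexample to the Central Limit Theorem,'' \emph{Stochastic Processes and their Applications}, 119, 3300--3318.

\bibitem{CT06} Cover, T. M., and J. A. Thomas (2006): \emph{Elements of Information Theory}, 2nd ed., Wiley.

\bibitem{D11} D\k{e}bowski, \L. (2011): ``On the Vocabulary of Grammar-Based Codes and the Logical Consistency of Texts,'' \emph{IEEE Transactions on Information Theory}, 57, 4589--4599.

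\bibitem{D12} D\k{e}bowski, \L. (2012): ``Mixing, Ergodic, and Nonergodic Processes with Rapidly Growing Information between Blocks,'' \emph{IEEE Transactions on Information Theory}, 58, 3392--3401.

\bibitem{DM02} Dedecker, J., and F. Merlev\`ede (2002): ``Necessary and Sufficient Conditions for the Conditional Central Limit Theorem,'' \emph{Annals of Probability}, 30, 1044--1081.

\bibitem{E76} Eagleson, G. K. (1976): ``Some Simple Conditions for Limit Theorems to Be Mixing,'' \emph{Teoriya Veroyatnostei i ee Primeneniya}, 21, 653--660.

\bibitem{G18} Gou\"ezel, S. (2018): ``Variations around Eagleson's Theorem on Mixing Limit Theorems for Dynamical Systems,'' arXiv:1803.11450.

\bibitem{G11} Gray, R. M. (2011): \emph{Entropy and Information Theory}, 2nd ed., Springer.

\bibitem{H20} Hafouta, Y. (2020): ``On Eagleson's Theorem in the Non-Stationary Setup,'' arXiv:2004.09333.

\bibitem{HKM16} Hahn, J., G. Kuersteiner, and M. Mazzocco (2016): ``Central Limit Theory for Combined Cross-Section and Time Series,'' arXiv:1610.01697.

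\bibitem{HKM19} Hahn, J., G. Kuersteiner, and M. Mazzocco (2019): ``Joint Time Series and Cross-Section Limit Theory under Mixingale Assumptions,'' arXiv:1903.04655.

\bibitem{H63} Hoeffding, W. (1963): ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem{RZ16} Russo, D., and J. Zou (2016): ``Controlling Bias in Adaptive Data Analysis Using Information Theory,'' \emph{Proceedings of the 19th International Conference on Artificial Intelligence and Statistics}.

\bibitem{Z07} Zweim\"uller, R. (2007): ``Mixing Limit Theorems for Ergodic Transformations,'' \emph{Journal of Theoretical Probability}, 20, 1059--1071.

\end{thebibliography}

\end{document}
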